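# Continuous Influence Maximization without Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a seller can afford $B$ free copies of a product, and may instead divide the same money into partial discounts across a social network. Can dividing it help? Yang, Mao, Pei and He proved that it cannot when influence is monotonic and submodular and no user's purchase probability exceeds the discount rate. Their proof, like the standard one in submodular optimization, rounds a fractional solution two coordinates at a time. We give a direct proof: we establish one inequality for every seed set and take its expectation. The argument uses no monotonicity, convexity or continuity. It also yields their upper bound on the expected spread and a slightly sharper form of their data-dependent approximation ratio.

## 1 Introduction

Discrete influence maximization (DIM) [7] asks for at most $B$ seed users with the largest influence. In continuous influence maximization (CIM) [10, 11], each user receives a discount and becomes a seed with a probability that depends on it. The central structural result of Yang et al. [11, Theorem 6] is that the two problems have the same optimum when users are insensitive to discounts. Their general hardness result, upper bound and approximation ratio all derive from this theorem or its proof.

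The difficulty is that the budget controls only the *expected* number of seeds. A random seed set may have more than $B$ members and beat the discrete optimum $M$. One must show that such gains are cancelled by the losses on smaller sets. This paper makes two contributions.

First, we exhibit the cancellation directly. We define an explicit slope $\lambda(S)\ge 0$, nonincreasing in the seed set $S$, such that the influence of $S$ satisfies

$$I(S)\le M+\lambda(S)\,(|S|-B).$$

Surplus seeds are thus credited at a low rate and missing seeds are charged at a high one. Taking expectations proves the theorem at full strength, under fewer hypotheses.

Second, we read off Corollary 6.3 and Theorem 7 of [11] from the same inequality. The separate greedy argument used there for Theorem 7 is no longer needed.

Section 2 compares the proof with earlier ones, and Section 3 fixes notation. Section 4 bounds the expected spread, Section 5 draws the consequences for CIM and DIM, and Section 6 concludes. Complete proofs appear in the Appendix and rely on no cited result.

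## 2 Related Work

Ageev and Sviridenko [1] introduced pipage rounding, and Calinescu et al. [2] applied it to the multilinear extension $F$ of a submodular function. Specialized to a cardinality constraint, it gives the simplest earlier proof of the theorem that we know. That proof has four steps.

1. Pass to the vector of seed probabilities, and raise it until its sum is an integer (or treat a last fractional coordinate separately).
2. Expand $F$ in two fractional coordinates $i,j$ and show that it is convex in the direction $e_i-e_j$.
3. Move to the better end of the feasible segment, where one more coordinate is integral.
4. Induct on the number of fractional coordinates, or start from an extremal maximizer.

Yang et al. [11] carry out essentially these steps through coordinate descent. Chekuri et al. [3] introduced swap rounding, which rests on the same convexity. Recent work, such as [5, Lemma A.3], continues to use pipage rounding for cardinality constraints.

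Our proof has none of the four steps. It never changes the configuration, so there is no feasibility to maintain and no termination to prove. It compares a set with its one-element extensions, and then conditions on one user. Rounding does deliver things that the theorem does not ask for and our proof does not provide: it constructs a seed set from a given configuration, and it extends to matroids.

Christofides and Vaggelatou [4] and Qiu and Singla [9] used covariance inequalities to compare submodular or supermodular expectations under dependent and independent sampling. Our expectation step is similar in spirit. To deduce the theorem from their comparisons, however, one must still construct a negatively dependent distribution on sets of size at most $B$ with prescribed marginals. We need no second distribution.

Our ingredients are classical. The plan imitates the supporting-line proof of Jensen's inequality. Eq. (1) below is a standard form of submodularity from Nemhauser et al. [8]. Eq. (6) is an elementary case of the inequality of Harris [6], which we prove in one line. Our contribution is the slope in Eq. (2) and the resulting proof, which we have not seen elsewhere.

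## 3 Problem Definition

Let $V$ be a set of $n$ users, and write $A+u$ for $A\cup\{u\}$. Throughout, the influence function $I:2^V\to\mathbb R$ is *submodular*: $I(T+u)-I(T)\le I(A+u)-I(A)$ whenever $A\subseteq T$ and $u\notin T$. Adding the elements of $S\setminus A$ one at a time gives

$$I(S)\le I(A)+\sum_{u\in S\setminus A}\big[I(A+u)-I(A)\big]\qquad(A\subseteq S).\tag{1}$$

Each user has a *seed probability function* $p_u:[0,1]\to[0,1]$ with $p_u(0)=0$ and $p_u(1)=1$. A *configuration* $C=(c_u)\in[0,1]^V$ produces a random seed set $R$ that contains each $u$ independently with probability $p_u(c_u)$. The expected influence spread and the expected number of seeds are

$$UI(C)=\mathbb E[I(R)],\qquad \mu(C)=\sum_{u\in V}p_u(c_u).$$

The budget $B$ is a positive integer, and $C$ is *feasible* if $\sum_u c_u\le B$. CIM maximizes $UI$ over all feasible configurations. DIM maximizes it over the feasible *integer* configurations, those in $\{0,1\}^V$. The indicator vector of a set $A$ has spread $I(A)$, so the optimum of DIM is

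$$M=\max_{|A|\le B}I(A).$$

Yang et al. also assume that $I$ is monotonic and that each $p_u$ is monotonic and continuously differentiable. We do not impose these conditions.

## 4 Expected Influence Spread

This section bounds the influence of a single seed set and then averages the bound.

### 4.1 Bounding $I(S)$

For $S\subseteq V$, define

$$\lambda(S)=\min_{A\subseteq S,\ |A|<B}\ \frac{M-I(A)}{B-|A|}.\tag{2}$$

The minimum exists because $A=\emptyset$ is allowed. It is nonnegative by the definition of $M$. It is nonincreasing in $S$, since a larger $S$ offers more choices of $A$.

Geometrically, $\lambda(S)$ is the slope of the steepest line through $(B,M)$ that lies on or above the points $(|A|,I(A))$ for these subsets $A$. That line also bounds $S$ itself, whatever its size.

**Lemma 1** (Supporting line). *For every $S\subseteq V$,*

$$I(S)\le M+\lambda(S)\,(|S|-B).\tag{3}$$

The slope must be allowed to depend on $S$.

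**Example 1.** Let $V=\{a,b,c,d\}$ and $B=2$. Users $b,c,d$ reach three disjoint pairs of customers, and $a$ reaches one customer from each pair. Let $I(S)$ count the customers reached by $S$, so that $M=4$. A constant slope in Eq. (3) would have to be at most $1$ because $I(\{a\})=3$, and at least $2$ because $I(\{b,c,d\})=6$. Eq. (2) gives $\lambda(S)=1$ if $a\in S$ and $\lambda(S)=2$ otherwise. With these slopes, Eq. (3) is an equality for every $S$.

### 4.2 Bounding $UI(C)$

Learning that a user is a seed can only lower the expected slope. Averaging Lemma 1 therefore gives the following bound.

**Theorem 1** (Expected spread). *For every configuration $C$, feasible or not,*

$$UI(C)\le M+\big(\mu(C)-B\big)\,\mathbb E[\lambda(R)].\tag{4}$$

## 5 CIM and DIM

When $\mu(C)\le B$, the last term of Eq. (4) is nonpositive. This gives Theorem 6 and Corollary 6.1 of [11].

**Theorem 2** (CIM and DIM). *Let $I$ be submodular and $B$ a positive integer. Suppose $p_u(c)\le c$ for all $u\in V$ and $c\in[0,1]$. Then CIM and DIM have the same optimal value, and an integer configuration attains it.*

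The remaining statements allow arbitrary seed probability functions. The first is Corollary 6.3 of [11].

**Corollary 1** (Upper bound). *For any configuration $C$ and $k=\lceil\mu(C)\rceil$, we have $UI(C)\le\max_{|A|\le k}I(A)$. If $I$ is monotonic, a set of exactly $k$ users attains this maximum.*

When $\mu(C)>B$, Eq. (4) limits how much partial discounts can gain.

**Theorem 3** (Data-dependent approximation). *Suppose $I\ge0$ and $B\le n$, and let $\mu^\ast$ be the supremum of $\mu(C)$ over feasible $C$. If a set $S_B$ of $B$ users satisfies $I(S_B)\ge\alpha M$ with $\alpha\ge 0$, then*

$$I(S_B)\ge\alpha\,\frac{B}{\mu^\ast}\,UI(C)\qquad\text{for every feasible }C.$$

*The same ratio holds for any algorithm that starts from the indicator vector of $S_B$ and never decreases $UI$, such as the coordinate descent of [11].*

Theorem 7 of [11] has the ratio $\alpha B/K$, where $K$ is the largest value of $\lceil\mu(C)\rceil$ subject to $\sum_u c_u=B$. The functions $p_u$ are monotonic there, so $\mu^\ast\le K$ and Theorem 3 implies that result. The factor $B/\mu^\ast$ is best possible for every choice of the $p_u$, since $I(S)=|S|$ gives $M=B$ and $UI(C)=\mu(C)$.

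## 6 Conclusions

The equality of the continuous and discrete optima follows from one pointwise inequality and one expectation. Submodularity is used once, through Eq. (1). Independence is also used once, to show that $\lambda(R)$ and $|R|$ have nonpositive covariance. Eq. (4) therefore holds, with $\mathbb E|R|$ in place of $\mu(C)$, for any random seed set with that property. We leave open whether an equally explicit choice of slopes can replace rounding under a matroid constraint.

## Appendix: Proofs of Theoretical Results

The first three proofs together form the whole proof of the main theorem.

### Proof of Lemma 1

*Proof.* Write $\lambda=\lambda(S)$, and let $A$ attain the minimum in Eq. (2). Every $T\subseteq S$ with $|T|\le B$ satisfies

$$I(T)\le M+\lambda\,(|T|-B),\tag{5}$$

by the definition of $\lambda$ if $|T|<B$ and of $M$ if $|T|=B$. Equality holds for $T=A$. Since $|A|<B$, Eq. (5) also applies to $T=A+u$ for each $u\in S\setminus A$, and subtracting gives $I(A+u)-I(A)\le\lambda$. By Eq. (1),

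$$I(S)\le I(A)+\lambda\,(|S|-|A|)=M+\lambda\,(|S|-B).\qquad\square$$

### Proof of Theorem 1

*Proof.* The set $R+u$ is independent of the event $u\in R$, and $\lambda$ is nonincreasing. Hence

$$\mathbb E\big[\lambda(R)\,\mathbf 1_{u\in R}\big]=p_u(c_u)\,\mathbb E[\lambda(R+u)]\le p_u(c_u)\,\mathbb E[\lambda(R)].\tag{6}$$

Summing over $u$ gives $\mathbb E[\lambda(R)\,|R|]\le\mu(C)\,\mathbb E[\lambda(R)]$. Now put $S=R$ in Eq. (3) and take expectations. $\square$

### Proof of Theorem 2

*Proof.* A feasible $C$ has $\mu(C)\le\sum_u c_u\le B$. Since $\lambda\ge0$, Eq. (4) gives $UI(C)\le M$. The indicator vector of an optimal seed set is feasible and has spread $M$. $\square$

### Proof of Corollary 1

*Proof.* If $k=0$, then $R=\emptyset$ almost surely. Otherwise apply Theorem 1 with $B=k\ge\mu(C)$. For monotonic $I$, a maximizing set can be enlarged to size $k$, because $k\le n$. $\square$

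### Proof of Theorem 3

*Proof.* The indicator vector of $S_B$ shows that $\mu^\ast\ge B$. Taking $A=\emptyset$ in Eq. (2) gives $0\le\lambda(R)\le M/B$. For feasible $C$, Eq. (4) then yields

$$UI(C)\le M+(\mu^\ast-B)\,\frac MB=\frac{\mu^\ast}{B}\,M.$$

Thus $I(S_B)\ge\alpha M\ge\alpha\,(B/\mu^\ast)\,UI(C)$. An algorithm that starts from the indicator vector of $S_B$ and never decreases $UI$ ends with spread at least $I(S_B)$. $\square$
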